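\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}

\title{Local coherence of the lowest eigenvectors and split coarse grid spaces for planar diffusion problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A coarse grid space for deflation is often built by computing a few low eigenvectors and splitting them over the subdomains. Experiments indicate that this space nearly contains many eigenvectors that were never computed, a phenomenon known as local coherence. We prove it for the Dirichlet diffusion operator on any bi-Lipschitz image of a square, with arbitrary measurable coefficients of bounded contrast. For fixed $M$ and $\epsilon$, the lowest $O((\log\log N)^3)$ eigenfunctions, split over $N$ quasi-uniform subdomains, capture the span of the lowest $MN$ eigenfunctions up to an angle $\epsilon$. The split space also has the approximation property of any fixed order. The eigenfunctions may be replaced by the outcome of $O(\log\log N)$ steps of inverse iteration started from coarse piecewise constants. For sufficiently accurate discretizations, spectral bounds follow for the deflation, coarse grid correction and adapted deflation preconditioners. We also show that no number of eigenfunctions independent of $N$ works for all coefficients of a sufficiently large fixed contrast, and that in three dimensions the number may have to be proportional to $N$.
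\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}

\section{Introduction}
Let $Ax=b$ be a symmetric positive definite (SPD) system, and let the columns of $Z$ be an orthonormal basis of a coarse grid space $\mathcal Z$. With $E=Z^TAZ$, the deflation, coarse grid correction and adapted deflation preconditioners \cite{TNVE} are
\begin{equation}\label{de:P}
P_D=I-AZE^{-1}Z^T,\qquad P_C=I+ZE^{-1}Z^T,\qquad P_A=P_D+ZE^{-1}Z^T .
\end{equation}
Zhao \cite{Zhao} bounded the preconditioned spectra in terms of the angle between $\mathcal Z$ and the low eigenspace of the same dimension.

For a diffusion problem on $N$ subdomains $\Omega_1,\dots,\Omega_N$, one would like to remove a number of eigenvalues proportional to $N$. So many eigenvectors are too costly to compute. The remedy used in \cite{Zhao,Have} is to compute a small space $\mathcal V$ and to \emph{split} it:
\begin{equation}\label{de:split}
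\mathcal Z={\rm span}\{1_{\Omega_i}v:\ v\in\mathcal V,\ 1\le i\le N\}.
\end{equation}
In the planar experiments of \cite{Zhao}, at most 20 Ritz vectors serve for up to 128 subdomains. The perturbation bounds do not explain this, since they say nothing about what is gained by splitting.

L\"uscher \cite{Luscher} introduced the same construction in lattice quantum chromodynamics. He found that a few low modes, once split, nearly contain the other low modes, with an accuracy that did not appear to depend on the volume. He named this property local coherence and asked for an analytic proof. It continues to be used on the strength of numerical evidence \cite{Gruber}.

Two statements are involved. The first is that solutions of an elliptic equation are locally close to a space of small dimension. This is well understood for rough coefficients \cite{BL,Ma,HMP}, with spaces obtained from local problems. The second is that the few lowest eigenvectors, whose wavelength is close to the size of the domain, already supply such a space on every subdomain, however small. The nearest results that we know are the upscaling method of Owhadi and Zhang \cite{OZ}, in which global harmonic coordinates replace the linear functions, and the eigenfunction charts of Jones, Maggioni and Schul \cite{JMS}, in which the wavelength is that of the ball under study. We know of no proof of the second statement for measurable coefficients. It is the subject of this paper.

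Let $\Omega\subset\mathbb R^2$ be a bi-Lipschitz image of a square. From now on $A$ denotes the operator
\begin{equation}\label{de:A}
Au=-\rho^{-1}\nabla\cdot(\kappa\nabla u),\quad u|_{\partial\Omega}=0,\qquad
K^{-1}I\le\kappa\le KI,\quad K^{-1}\le\rho\le K,
\end{equation}
on the real space $L^2(\Omega,\rho\,dx)$ with norm $\|\cdot\|$. The symmetric matrix $\kappa$ and the density $\rho$ are only measurable, and we call the pair a \emph{medium}. The eigenpairs are $(\lambda_j,v_j)$ in increasing order, and $\mathcal V_r={\rm span}\{v_1,\dots,v_r\}$. Comparison with the Laplacian gives $\lambda_j\asymp j$.

The subdomains form a measurable partition of $\Omega$. Each has diameter at most $H\le1/16$ and area at least $H^2/K$. Thus $N\asymp H^{-2}$, and we put
$$\ell=\log\log(1/H).$$
For a finite-dimensional space $\mathcal Y$, let $Q_{\mathcal Y}$ be the orthogonal projector onto $\mathcal Y^\perp$, and define
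$$\sin\theta(\mathcal U,\mathcal Y)=\max_{u\in\mathcal U,\ \|u\|=1}\|Q_{\mathcal Y}u\|,\qquad
\gamma(\mathcal Y)=\|Q_{\mathcal Y}A^{-1}Q_{\mathcal Y}\|^{-1}.$$
For a matrix, $\gamma(\mathcal Z)$ is the smallest nonzero eigenvalue of $P_DA$. Note that $\gamma(\mathcal V_r)=\lambda_{r+1}$.

Our main result is that, for every $M$ and $\epsilon$, the space $\mathcal Z$ split from $\mathcal V_r$ satisfies
$$\sin\theta(\mathcal V_{MN},\mathcal Z)\le\epsilon\quad\mbox{and}\quad\gamma(\mathcal Z)\ge\lambda_{MN}
\qquad\mbox{if}\quad r\ge C(\Omega,K,M,\epsilon)\,\ell^3 .$$
No smoothness, periodicity, randomness or spectral gap is assumed. For large $K$ the factor $\ell^3$ cannot be replaced by a constant, and the result is false in three dimensions. The constant $C$ depends on the contrast and comes in part from a compactness argument. We treat the eigenfunctions of (\ref{de:A}), not those of the Dirac operator in \cite{Luscher} or of the Schwarz-preconditioned matrix in \cite{Zhao}.

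Section 2 contains the estimates for one subdomain. Section 3 proves the main result. Section 4 extends it to approximate eigenvectors and bounds the spectra for (\ref{de:P}). The two counterexamples are given in Section 5.

\section{Potentials of a source in one subdomain}
A function is orthogonal to $\mathcal Z$ exactly when its restriction to each subdomain is orthogonal to $\mathcal V$. We therefore study the potentials $A^{-m}f$ of a function $f$ supported in one subdomain.

Fix a point $x_0$ of that subdomain. Map $\Omega$ onto a disc, rotate so that $x_0$ lies on the downward radius, and map the disc radially onto the half-disc $D=\{|x|<1,\ x_2>0\}$, the centre going to $(0,1/2)$. The bi-Lipschitz constants depend only on $\Omega$. The change of variables turns $A$ into a unitarily equivalent operator of the form (\ref{de:A}). After enlarging $K$, and for small $H$, we may therefore assume in this section that
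$$\Omega=D,\qquad |x_0|\le1/2,\qquad {\rm supp}\,f\subset \overline{B(x_0,KH)},\qquad \|f\|=1,\qquad KH\le1/8 .$$
Let $\Gamma=\{x\in D:|x|>3/4\}$. We write
$$|u|_\Gamma=\|\nabla u\|_{L^2(\Gamma)},\qquad \|u\|_{(s)}=\|1_{\{|x-x_0|\ge s\}}u\|,\qquad \mu_t=\|A^{-t}f\| .$$
By the spectral theorem, $\log\mu_t$ is convex in $t$. Constants depend only on $K$ and on the parameters named in each lemma.

The first lemma is a form of unique continuation from $\Gamma$ towards $x_0$. Its tools are classical: a positive multiplier and a quasiconformal map that depends on the solution \cite{Alessandrini,AIM}, and Carleman's device of a holomorphic weight.

\begin{lemma}\label{le:weight}
There is $z_0=z_0(K)\in(0,\lambda_1]$ with the following property. For every $\beta\ge3$ there are $\beta'\ge\beta$ and $C$ such that, if $0\le z\le z_0$, $g\in L^2$, $u=(A+z)^{-1}g$ and $s>0$, then
$$\|u\|_{(s)}\le Cs^2\big\|W(|\cdot-x_0|/s)\,g\big\|+Cs^{-\beta'}|u|_\Gamma,\qquad W(t)=\max\{t^\beta,t^{\beta'}\}.$$
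\end{lemma}
\begin{proof}
We first remove $z$. Let $\varphi$ solve $-\nabla\cdot(\kappa\nabla\varphi)+z\rho\varphi=0$ with $\varphi=1$ on $\partial D$. By the maximum principle and the $L^\infty$ estimate \cite[Chapter 8]{GT}, $u$ is bounded, $0\le\varphi\le1$, and $1-\varphi=zA^{-1}\varphi\le1/2$ if $z_0$ is small. Hence $u/\varphi\in H^1_0(D)$ and
$$-\nabla\cdot(\varphi^2\kappa\nabla(u/\varphi))=\varphi\rho g .$$
By reflection in $|x|=3/4$ and a cutoff, $u|_\Gamma$ extends to a bounded $\psi\in H_0^1(D)$ with $\|\nabla\psi\|\le C|u|_\Gamma$. Testing the equation of $\varphi$ with $\psi^2\varphi$ gives $\|\psi\nabla\varphi\|\le C\|\nabla\psi\|$. Thus $|u/\varphi|_\Gamma\le C|u|_\Gamma$. It suffices to treat $u\in H^1_0(D)$ with $-\nabla\cdot(\kappa\nabla u)=g$, for a larger $K$.

Next we reduce to the Laplacian. Where $\nabla u\ne0$, write $\kappa$ in an orthonormal frame whose first vector is parallel to $\nabla u$, and replace $\kappa_{22}$ by $(1+\kappa_{12}^2)/\kappa_{11}$. Elsewhere take the identity. The resulting matrix $\hat\kappa$ is uniformly elliptic, $\det\hat\kappa=1$, and $\hat\kappa\nabla u=\kappa\nabla u$. Extend this conformal structure to $\mathbb C$ by reflection in the real axis and in the unit circle.

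By the measurable Riemann mapping theorem, there is a unique quasiconformal map $\chi$ of $\mathbb C$ that fixes $0$ and $1$ and carries the form $\int\hat\kappa\nabla u\cdot\nabla v$ to the Dirichlet form. It preserves null sets, and for some $K_1=K_1(K)$ it satisfies
\begin{equation}\label{eq:qs}
\frac{|\chi(y)-\chi(x')|}{|\chi(x)-\chi(x')|}\le C\max\{t^{1/K_1},t^{K_1}\},\qquad t=\frac{|y-x'|}{|x-x'|};
\end{equation}
see \cite[Chapters 3, 5 and 16]{AIM}. By uniqueness $\chi$ commutes with both reflections, so $\chi(D)=D$. Taking $y=0$ and $|x'|=1$ in (\ref{eq:qs}) shows that $|\chi|\le1-3c$ on $D\setminus\Gamma$, with $c=c(K)>0$.

The function $\tilde u=u\circ\chi^{-1}\in H_0^1(D)$ solves $-\Delta\tilde u=\tilde g$, where $\tilde g\,dw$ is the image of $g\,dx$ under $\chi$. Extend both oddly across the real axis. Let $\eta$ be a radial cutoff equal to $1$ for $|w|\le1-2c$ and to $0$ for $|w|\ge1-c$. Put
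$$U=\eta\tilde u,\qquad h=-\Delta U=\eta\tilde g+h_1 .$$
The term $h_1$ is supported in $1-2c\le|w|\le1-c$. Poincar\'e's inequality on half-circles gives $\|h_1\|_{L^1}\le C|u|_\Gamma$.

Let $w_0=\chi(x_0)$, $n=\lceil K_1\beta\rceil$ and $q(w)=(w-w_0)^n(w-\bar w_0)^n$. The function $q\,\partial U$ has compact support and $\bar\partial(q\,\partial U)=-qh/4$. Cauchy's formula and the symmetry of $|qh|$ give
\begin{equation}\label{eq:cauchy}
|q(\xi)|\,|\nabla U(\xi)|\le\int_D\frac{|q(\zeta)h(\zeta)|}{|\xi-\zeta|}\,d\zeta\qquad\mbox{for almost every }\xi\in D,
\end{equation}
where $d\zeta$ is area measure. In the upper half-plane we have $|\zeta-\bar w_0|\asymp|\zeta-w_0|+{\rm Im}\,w_0$. Therefore
\begin{equation}\label{eq:q}
\frac{|q(\zeta)|}{|q(w)|}\le C\max\{T^n,T^{2n}\},\qquad T=\frac{|\zeta-w_0|}{|w-w_0|},\qquad \zeta,w\in D .
\end{equation}

For $w\in D$ put $\delta=|w-w_0|$ and $S=\{\xi\in D:(\xi-w)\cdot(w-w_0)\ge0\}$. Since $U\in H_0^1(D)$, integration along rays gives, for almost every $w$,
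$$|U(w)|\le\frac1\pi\int_S\frac{|\nabla U(\xi)|}{|\xi-w|}\,d\xi .$$
On $S$, (\ref{eq:q}) yields $|q(w)/q(\xi)|\le C\delta/(\delta+|\xi-w|)$. Splitting at $|\xi-w|=2|w-\zeta|$, we also have
$$\int_{\mathbb C}\frac{\delta\,d\xi}{(\delta+|\xi-w|)\,|\xi-w|\,|\xi-\zeta|}\le C\log\Big(2+\frac{\delta}{|w-\zeta|}\Big).$$
Together with (\ref{eq:cauchy}), these bounds give
$$|U(w)|\le C\int_D\frac{|q(\zeta)|}{|q(w)|}\log\Big(2+\frac{|w-w_0|}{|w-\zeta|}\Big)|h(\zeta)|\,d\zeta .$$

We return to the original variables by (\ref{eq:qs}) and (\ref{eq:q}). Let $t=|y-x_0|/s$. For almost every $x\in D\setminus\Gamma$ with $s\le|x-x_0|\le2s$,
$$|u(x)|\le C\int_D\max\{t^{\beta},t^{2nK_1}\}\log\Big(2+\frac{s}{|x-y|}\Big)|g(y)|\,dy+Cs^{-2nK_1}|u|_\Gamma .$$
For the last term we used that $\chi(x)$ is at distance at least $c$ from the support of $h_1$. The function $(1+t)^{-2}\log(2+s/|x-y|)$ has $L^2(dy)$ norm at most $Cs$. The Cauchy--Schwarz inequality now gives the claimed bound on this part of the annulus, with $\beta'=2nK_1+2$. Since $\beta\ge3$, we may sum over the radii $2^js$, $j\ge0$. Finally, $\|u\|_{L^2(\Gamma)}\le C|u|_\Gamma$, and only $s\le2$ matters.
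\end{proof}

The next lemma uses finite propagation speed in the manner of \cite{CGT}. If $\psi$ is even, entire of exponential type $\tau$ and integrable on $\mathbb R$, then $\psi(\sqrt A)f$ is supported within distance $K\tau$ of the support of $f$. For measurable coefficients this follows from the Davies--Gaffney estimate \cite{Sikora}.

\begin{lemma}\label{le:far}
There is $C=C(K)$ such that, for $0\le z\le z_0$ and all integers $m,k\ge1$,
$$|(A+z)^{-m}f|_\Gamma\le C^m(Cmk)^{2k}\mu_k .$$
\end{lemma}
\begin{proof}
Let $\tau=1/(10K)$, $\alpha=\tau/(2mk)$ and $\varphi(\xi)=(\sin(\alpha\xi)/(\alpha\xi))^{2k}$. Then $\varphi(\sqrt{-z})\ge1$. The function
$$\psi(\xi)=\left(\frac{1-\varphi(\xi)/\varphi(\sqrt{-z})}{\xi^2+z}\right)^m$$
is even, integrable and entire of type $\tau$. Hence $\psi(\sqrt A)f=0$ on $\Gamma$. For $\xi>0$,
$$0\le(\xi^2+z)^{-m}-\psi(\xi)\le m\,\xi^{-2m}(\alpha\xi)^{-2k}.$$
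Thus $|(A+z)^{-m}f|_\Gamma\le Cm\alpha^{-2k}\|A^{1/2-m-k}f\|\le Cm\alpha^{-2k}\lambda_1^{1/2-m}\mu_k$.
\end{proof}

If $f\perp\mathcal V_r$, Lemma \ref{le:far} alone makes the potentials polynomially small in $H$ on $\Gamma$ once $r$ is of order $\log^2(1/H)$. Combining it with Lemma \ref{le:weight} lowers this number exponentially.

\begin{lemma}\label{le:loglog}
For every integer $b\ge1$ there are $C_1\ge1$ and $H_1>0$ with the following property. Let $H\le H_1$ and $J=\lceil C_1\ell\rceil$. If
\begin{equation}\label{eq:hyp}
\mu_{3J}\le\max\Big\{H^{b+1},\ \frac{\mu_{3J-1}}{C_1J^3}\Big\},
\end{equation}
then
\begin{equation}\label{eq:small}
|A^{-m}f|_\Gamma\le H^b,\qquad 1\le m\le b .
\end{equation}
\end{lemma}
\begin{proof}
Put
$$X=H^{b+2}+\max_{0\le z\le z_0}|(A+z)^{-1}f|_\Gamma .$$
Apply Lemma \ref{le:weight} with $\beta=2b+4$, and write $n=\beta'$. Then
\begin{equation}\label{eq:tame}
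\|(A+z)^{-1}f\|_{(s)}\le Cs^{-n}X,\qquad s>0,\quad 0\le z\le z_0 .
\end{equation}
Indeed, for $s\ge\sqrt H$ the weight is at most $CH^{b+2}$ on the support of $f$, and for $s<\sqrt H$ we have $s^{-n}X\ge1$.

For $j\ge1$ let $y=\prod_{m=1}^j(A+mz_0/j)^{-1}f$. By partial fractions, $y$ is a combination of the functions in (\ref{eq:tame}). The moduli of the coefficients have sum $(2j/z_0)^{j-1}/(j-1)!\le C^j$. Hence $\|y\|_{(s)}\le C^js^{-n}X$. Since $z_0\le\lambda_1$, we also have
$$\|y\|\ge2^{-j}\mu_j,\qquad \|A^{1/2}y\|^2\le\mu_j\mu_{j-1}.$$
Poincar\'e's inequality on $B(x_0,2s)$ gives $\|y\|\le C\|y\|_{(s)}+Cs\|\nabla y\|$. Therefore
$$\mu_j\le C^j\big(s^{-n}X+s(\mu_j\mu_{j-1})^{1/2}\big).$$
Choosing $s=\frac12C^{-j}(\mu_j/\mu_{j-1})^{1/2}$, we obtain $\mu_j\le C_2^j(\mu_{j-1}/\mu_j)^{n/2}X$ with $C_2\ge1$. In terms of $e_j=\log(\mu_j/X)$ and $\vartheta=n/(n+2)$, this reads
$$e_j\le\vartheta e_{j-1}+(1-\vartheta)\,j\log C_2 .$$
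Consequently $e_J\le\vartheta^Je_0+J\log C_2$, where $e_0\le(b+2)\exp(\ell)$. If $C_1\log(1/\vartheta)\ge1$, it follows that
\begin{equation}\label{eq:muJ}
\mu_J\le C_3^JX,
\end{equation}
with $C_3$ independent of $C_1$.

Suppose that $\mu_{3J}\le\mu_{3J-1}/(C_1J^3)$. By log-convexity and (\ref{eq:muJ}),
$$\mu_{3J}\le(C_1J^3)^{-2J}C_3^JX .$$
Lemma \ref{le:far} with $m=1$ and $k=3J$ then gives
$$X-H^{b+2}\le(CJ)^{6J}(C_1J^3)^{-2J}C_3^JX\le X/2$$
if $C_1$ is large. Thus $\mu_{3J}\le X\le2H^{b+2}$.

So (\ref{eq:hyp}) implies $\mu_{3J}\le H^{b+1}$ in either case. Lemma \ref{le:far} now bounds the left side of (\ref{eq:small}) by $C^b(CbJ)^{6J}H^{b+1}$. This is at most $H^b$ for small $H$, because $J\log J=o(\log(1/H))$.
\end{proof}

The remaining two lemmas carry (\ref{eq:small}) back to the scale of the subdomain. Let $d(x)=1+|x-x_0|/H$.

\begin{lemma}\label{le:decay}
For every integer $q\ge1$ there are $b$ and $C$ such that (\ref{eq:small}) implies
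$$\|d^qA^{-m}f\|\le CH^{2m},\qquad 0\le m\le q .$$
\end{lemma}
\begin{proof}
Put $\sigma_q=q$. For $m=q,\dots,1$, let $\sigma_{m-1}$ be the exponent $\beta'$ that Lemma \ref{le:weight} assigns to $\beta=\sigma_m+3$. Take $b\ge\sigma_0+2q$ and write $F_m=A^{-m}f$. We show by induction that $\|d^{\sigma_m}F_m\|\le CH^{2m}$. The case $m=0$ is clear.

For $s\ge H$ we have $W(|x-x_0|/s)\le(H/s)^\beta d(x)^{\beta'}$. Hence Lemma \ref{le:weight} gives
$$\|F_m\|_{(s)}\le Cs^2(H/s)^{\sigma_m+3}H^{2m-2}+Cs^{-\sigma_{m-1}}H^b\le CH^{2m}(H/s)^{\sigma_m+1}.$$
Summation over $s=2^jH$ proves the claim outside $B(x_0,H)$. Let $\eta$ be a standard cutoff between $B(x_0,H)$ and $B(x_0,2H)$. Testing $AF_m=F_{m-1}$ with $\eta^2F_m$ and using Friedrichs' inequality gives
$$\|\eta F_m\|\le C\|F_m\|_{(H)}+CH^2\|F_{m-1}\|\le CH^{2m}.$$
This completes the induction.
\end{proof}

For the last lemma we use two published results. The first is H-compactness \cite{MT}. A uniformly elliptic sequence $\kappa_k$ has a subsequence and a uniformly elliptic limit $\kappa_\infty$ with this property: if $u_k\to u$ weakly in $H^1_{loc}$ and $\nabla\cdot(\kappa_k\nabla u_k)\to g$ in $H^{-1}_{loc}$, then $\nabla\cdot(\kappa_\infty\nabla u)=g$.

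The second is strong unique continuation in the plane \cite{Alessandrini}. Let $\kappa$ be measurable and uniformly elliptic and let $V$ be bounded. A solution of $-\nabla\cdot(\kappa\nabla u)=Vu$ in a connected planar domain that has a zero of infinite order vanishes identically.

\begin{lemma}\label{le:compact}
For every integer $p\ge1$ and every $\delta>0$ there are $b$ and $H_2>0$ such that (\ref{eq:small}) and $H\le H_2$ imply $\mu_p\le\delta H^{2p}$.
\end{lemma}
\begin{proof}
Otherwise there is a sequence of media, points and sources for which $H\to0$, (\ref{eq:small}) holds with $b\to\infty$, and $\mu_p>\delta H^{2p}$. Extend the potentials oddly to the unit disc, reflect the medium, and set
$$u_m(x)=H^{1-2m}(A^{-m}f)(x_0+Hx),\qquad m\ge1 .$$
The rescaled discs exhaust the plane. By Lemma \ref{le:decay} and $\mu_{m-1/2}^2\le\mu_m\mu_{m-1}$, each $u_m$ is eventually bounded in $H^1$.

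Pass to a subsequence along which every $u_m$ converges weakly in $H^1_{loc}$ and strongly in $L^2_{loc}$, the densities converge weakly$^*$, and the matrices H-converge on every disc. We may also assume that the rescaled mirror image of $x_0$ converges or tends to infinity. In both cases the limits, again written $u_m$, belong to $H^1(\mathbb R^2)$, and there is $R$ such that
$$-\nabla\cdot(\kappa_\infty\nabla u_1)=0\ \mbox{ for }|x|>R,\qquad
-\nabla\cdot(\kappa_\infty\nabla u_{m+1})=\rho_\infty u_m\ \mbox{ in }\mathbb R^2 .$$
Lemma \ref{le:decay} shows that $|x|^qu_m\in L^2$ for all $q$ and $m$. It also prevents the mass of $A^{-p}f$ from escaping to infinity after rescaling, so $u_p\ne0$.

The function $u_1(x/|x|^2)$ is an $H^1$ solution of a uniformly elliptic equation in a punctured disc, hence in the disc. It has a zero of infinite order at the origin. Thus $u_1=0$ for $|x|>R$. By induction the same holds for every $u_m$.

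It follows that $u_{m+1}=Gu_m$, where $G$ is the Dirichlet Green operator of the limit medium on $B(0,2R)$. This operator is compact, self-adjoint and positive. Hence $u_m/\|u_m\|$ converges to an eigenfunction of $G$. That eigenfunction vanishes for $|x|>R$, which contradicts unique continuation.
\end{proof}

\section{Coarse grid subspace split from the exact eigenvectors}
We return to the original domain and add up the contributions of the subdomains.

\begin{lemma}\label{le:sum}
For every integer $p\ge1$ and every $\epsilon>0$ there are $b$ and $H_0>0$, depending also on $\Omega$ and $K$, with the following property. Let $H\le H_0$, and take $C_1$ and $J$ from Lemma \ref{le:loglog}. Assume that (\ref{eq:hyp}) holds for every unit vector $f\perp\mathcal V$ supported in one subdomain. Then the split space (\ref{de:split}) satisfies $\|Q_{\mathcal Z}A^{-p}\|\le\epsilon H^{2p}$.
\end{lemma}
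\begin{proof}
Every $f\perp\mathcal Z$ is a sum $\sum_ic_if_i$, where $f_i\perp\mathcal V$ is a unit vector supported in $\Omega_i$ and $\sum_ic_i^2=\|f\|^2$. Choose $x_i\in\Omega_i$, and let $\delta>0$. For large $b$ and small $H$, Lemmas \ref{le:loglog}--\ref{le:compact} give
$$\|A^{-p}f_i\|\le\delta H^{2p},\qquad \big\|(1+|\cdot-x_i|/H)^6A^{-p}f_i\big\|\le CH^{2p},$$
with $C$ independent of $\delta$. Put $d_{ij}=1+|x_i-x_j|/H$. Then
$$|(A^{-p}f_i,A^{-p}f_j)|\le H^{4p}\min\{\delta^2,C^2d_{ij}^{-6}\}\le C\delta H^{4p}d_{ij}^{-3}.$$
At most $Ct^2$ indices $j$ have $d_{ij}\le t$, so $\sum_jd_{ij}^{-3}\le C$. Schur's test gives $\|A^{-p}f\|^2\le C\delta H^{4p}\|f\|^2$. Choose $\delta$ with $C\delta\le\epsilon^2$ and take adjoints.
\end{proof}

\begin{theorem}\label{th:exact}
Let $A$ be the planar operator (\ref{de:A}), let the partition be as in Section 1, and let $\mathcal Z$ be split from $\mathcal V_r$. For all integers $p,M\ge1$ and every $\epsilon>0$ there is $C=C(\Omega,K,p,M,\epsilon)$ such that, if
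$$r\ge C\big(\log\log(1/H)\big)^3,$$
then
\begin{equation}\label{eq:main}
\min_{z\in\mathcal Z}\|u-z\|\le\epsilon H^{2p}\|A^pu\|\qquad\mbox{for all $u$ in the domain of $A^p$},
\end{equation}
and
\begin{equation}\label{eq:angle}
\sin\theta(\mathcal V_{MN},\mathcal Z)\le\epsilon,\qquad \gamma(\mathcal Z)\ge\lambda_{MN}.
\end{equation}
\end{theorem}
\begin{proof}
If $f\perp\mathcal V_r$, then $\mu_{3J}\le\mu_{3J-1}/\lambda_{r+1}$. For large $C$ we have $\lambda_{r+1}\ge C_1J^3$, so Lemma \ref{le:sum} gives (\ref{eq:main}) when $H\le H_0$. When $H>H_0$, we use $\mathcal V_r\subset\mathcal Z$ and enlarge $C$ until $\lambda_{r+1}^{-p}\le\epsilon H_0^{2p}$.

Furthermore,
$$\sin\theta(\mathcal V_{MN},\mathcal Z)\le\lambda_{MN}\|Q_{\mathcal Z}A^{-1}\|,\qquad
\gamma(\mathcal Z)^{-1}\le\|Q_{\mathcal Z}A^{-1}\|,$$
and $\lambda_{MN}\asymp MH^{-2}$. Thus (\ref{eq:angle}) follows from (\ref{eq:main}) with $p=1$ and a smaller $\epsilon$.
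\end{proof}

According to Theorem \ref{th:exact}, splitting raises the smallest nonzero eigenvalue of the deflated operator from order $\ell^3$ to any prescribed multiple of $N$. By (\ref{eq:main}), each normalized $v_j$ lies within $\epsilon(H^2\lambda_j)^p$ of $\mathcal Z$. This is the rate that piecewise polynomials attain in a smooth medium, although here the eigenfunctions need not be Lipschitz continuous. The vectors that are split do not depend on the shape of the subdomains.

\section{Coarse grid subspace split from the approximate eigenvectors}
The eigenvectors entered the proof only through (\ref{eq:hyp}). A short run of inverse subspace iteration is enough to secure that condition.

\begin{theorem}\label{th:approx}
In the setting of Theorem \ref{th:exact}, there is $C=C(\Omega,K,p,M,\epsilon)$ with the following property. Let $\mathcal Y$ and $\mathcal V$ be finite-dimensional subspaces of $L^2$, and let $k$ be an integer, such that
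$$\gamma(\mathcal Y)\ge C\ell^3,\qquad k\ge C\ell,\qquad \sin\theta(A^{-k}\mathcal Y,\mathcal V)\le H^C .$$
Then the space $\mathcal Z$ split from $\mathcal V$ satisfies (\ref{eq:main}) and (\ref{eq:angle}).
\end{theorem}
\begin{proof}
It suffices to prove (\ref{eq:main}). If $u\perp A^{-j}\mathcal Y$, then $A^{-j}u\perp\mathcal Y$, and so $\|A^{-j-1/2}u\|\le\gamma(\mathcal Y)^{-1/2}\|A^{-j}u\|$. By log-convexity,
\begin{equation}\label{eq:iter}
\|A^{-t}u\|\le\gamma(\mathcal Y)^{-t}\|u\|,\qquad 0\le t\le j+1/2 .
\end{equation}
In particular $\gamma(A^{-j}\mathcal Y)\ge\gamma(\mathcal Y)$.

Take $b$, $C_1$ and $J$ from Lemma \ref{le:sum}, and put $\gamma_1=C_1J^3$. For large $C$ we can write $A^{-k}\mathcal Y=A^{-3J}\mathcal Y'$ with $\gamma(\mathcal Y')\ge4\gamma_1$. We also take $C\ge b+2$. Let $f\perp\mathcal V$ be a unit vector. For $y\in\mathcal Y'$,
$$|(A^{-3J}f,y)|=|(f,A^{-3J}y)|\le H^{b+2}\lambda_1^{-3J}\|y\| .$$
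Decomposing $A^{-3J}f$ along $\mathcal Y'$ and its orthogonal complement, we obtain
$$\mu_{3J+1/2}\le\tfrac12\gamma_1^{-1/2}\mu_{3J}+H^{b+2}\lambda_1^{-3J-1/2}.$$
Decrease $H_0$, independently of $C$, so that $H\lambda_1^{-3J-1/2}\le\frac12\gamma_1^{-1/2}$ for $H\le H_0$. If $\mu_{3J}>H^{b+1}$, it follows that $\mu_{3J+1/2}\le\gamma_1^{-1/2}\mu_{3J}$. Log-convexity then gives $\mu_{3J}\le\mu_{3J-1}/\gamma_1$. Thus (\ref{eq:hyp}) holds, and Lemma \ref{le:sum} applies.

For $H>H_0$ and large $C$, (\ref{eq:iter}) gives
$$\|Q_{\mathcal Z}A^{-p}\|\le\gamma(\mathcal Y)^{-p}+H^C\lambda_1^{-p}\le\epsilon H_0^{2p},$$
which completes the proof.
\end{proof}

The space $\mathcal Y$ in Theorem \ref{th:approx} need not be close to $\mathcal V_r$. For example, let it consist of the piecewise constants on the image of a uniform grid of $r$ squares. Poincar\'e's inequality gives $\gamma(\mathcal Y)\ge cr$. Hence $O(\ell^4)$ solves with $A$ produce a suitable space $\mathcal V$, and no eigenvalue problem has to be solved.

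We now pass to matrices. Let $X_h\subset L^2$ be finite-dimensional with $1_{\Omega_i}X_h\subset X_h$ for all $i$. An example is the space of piecewise constants on a fine grid that resolves the subdomains. Let $A_h$ be an SPD operator on $X_h$, regarded as a matrix in an orthonormal basis, and extend $A_h^{-1}$ by zero to $L^2$.

\begin{theorem}\label{th:spectrum}
For every integer $M\ge1$ there is $C=C(\Omega,K,M)$ with the following property. Assume that $\|A_h^{-1}-A^{-1}\|\le H^C$, and let $\mathcal Z$ be split from the lowest $r\ge C\ell^3$ eigenvectors of $A_h$. Form the preconditioners (\ref{de:P}) for $B=A_h/\|A_h\|$, and put $\gamma_0=\min\{1,\lambda_{MN}/\|A_h\|\}$. Then
$$\lambda(P_DB)\subset\{0\}\cup[\gamma_0,1],\qquad \lambda(P_AB)\subset[\gamma_0,1],\qquad \lambda(P_CB)\subset[\gamma_0/5,2].$$
\end{theorem}
\begin{proof}
Let $C'$ be the constant of Theorem \ref{th:approx} for $p=1$ and an $\epsilon=\epsilon(\Omega,K,M)$ with $\epsilon H^2\le1/(2\lambda_{MN})$. Put $k=\lceil C'\ell\rceil$ and $\eta=\|A_h^{-1}-A^{-1}\|$. Choose $r'\asymp\ell^3$ with $\lambda_{r'+1}\ge2C'\ell^3$. Let $\mathcal Y=\mathcal V$ be spanned by the lowest $r'$ eigenvectors of $A_h$. For large $C$ we have $r'\le r$, and Weyl's inequality gives
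$$\gamma(\mathcal Y)^{-1}\le\lambda_{r'+1}^{-1}+2\eta\le(C'\ell^3)^{-1}.$$
For a unit vector $v\in\mathcal V$ we have $A_h^{-k}v\in\mathcal V$ and
$$\|A_h^{-k}v\|\ge(2\lambda_{r'})^{-k},\qquad \|A^{-k}v-A_h^{-k}v\|\le k(2/\lambda_1)^{k-1}\eta .$$
Since $k\log r'=O(\log(1/H))$, we get $\sin\theta(A^{-k}\mathcal Y,\mathcal V)\le H^{C'}$ for large $C$. Theorem \ref{th:approx} now yields $\|Q_{\mathcal Z}A_h^{-1}Q_{\mathcal Z}\|\le1/\lambda_{MN}$. Hence
$$\gamma_0\|Q_{\mathcal Z}x\|^2\le(Bx,x),\qquad x\in X_h .$$

The rest is standard; compare \cite{TNVE}. The quantity $(P_DBx,x)=\min_{z\in\mathcal Z}(B(x-z),x-z)$ lies between $\gamma_0\|Q_{\mathcal Z}x\|^2$ and $\|Q_{\mathcal Z}x\|^2$. The matrix $P_AB$ is the identity on $\mathcal Z$ and agrees with $P_DB$ modulo $\mathcal Z$. For $P_C$, the choice $z=x-Q_{\mathcal Z}x$ gives
$$(P_C^{-1}x,x)=\min_{z\in\mathcal Z}\big\{\|x-z\|^2+(Bz,z)\big\}\le(2+3/\gamma_0)(Bx,x).$$
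Finally, $P_CB$ is the sum of $B$ and a $B$-orthogonal projector, so its eigenvalues are at most $2$.
\end{proof}

Up to constants, these are the bounds that one obtains from $MN$ exact eigenvectors. Theorem \ref{th:spectrum} requires a discretization error that is polynomially small in $H$, and makes no claim for coarser grids.

\section{Counterexamples}
\subsection{A fixed number of eigenvectors in the plane}
One might expect the factor $\ell^3$ to be removable. We show that some growth with $N$ is necessary. The idea is to nest small inclusions around one point until a whole angular mode disappears from each of the first $r$ eigenfunctions.

Use polar coordinates $(t,\phi)$ about a point $x_0$, taken as the origin, and write $B_R=B(x_0,R)$. A medium has \emph{profile} $a$ in $B_R$ if, in that disc,
$$\rho=1,\qquad \kappa\nabla u\cdot\nabla u=u_t^2+a(\phi)\,t^{-2}u_\phi^2 .$$
We use the three profiles $a_0=1$ and $a_\pm=L(1\pm\epsilon_0\cos2\phi)$.

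For $e\in\{1,2\}$, \emph{class} $e$ consists of the functions that are odd in $x_e$ and even in the other coordinate. Let $\nu_e^2$, with $\nu_e>0$, be the lowest eigenvalue of $-(a\Theta')'$ on the circle in class $e$. It is simple, and its normalized eigenfunction $\Theta_e$ can be given the sign of $x_e$. For $a_+$, first-order perturbation theory gives
$$\nu_1^2=L(1-\epsilon_0/2+O(\epsilon_0^2)),\qquad \nu_2^2=L(1+\epsilon_0/2+O(\epsilon_0^2)).$$
Fix a small $\epsilon_0>0$ and then a large $L$, so that $\nu_2>\nu_1+2$. For $a_-$ the two classes exchange their roles.

Let $v$ solve $Av=\lambda v$ in $B_R$. Separation of variables defines numbers $c_e(v)$ by
\begin{equation}\label{de:c}
\int_0^{2\pi}v(t,\phi)\Theta_e(\phi)\,d\phi=c_e(v)\,j_e(t),\qquad t<R,
\end{equation}
where $j_e(t)=t^{\nu_e}(1+O(t^2))$ is the regular solution of Bessel's equation. We write $c(v)=(c_1(v),c_2(v))^T$.

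\begin{lemma}\label{le:moves}
Let a medium have one of the three profiles near $x_0$, and modify it as in (i) or (ii). On a fixed disc about $x_0$, let $v_\delta$ solve the modified equation with parameter $\lambda_\delta\to\lambda$, and assume $v_\delta\to v$ weakly in $H^1$ as $\delta\to0$.

(i) Replace the profile in $B_\delta$ by one of the three, with exponents $\nu_e'$. Then
$$\delta^{\nu_e'-\nu_e}c_e(v_\delta)\to k_ec_e(v),\qquad e=1,2 .$$

(ii) For the profile $a_+$, set $\rho=1+\tau_\delta\,\delta^{\nu_2-\nu_1-2}\sin2\phi$ on $\delta<t<2\delta$, where $\tau_\delta\to\tau$. Then
$$c_1(v_\delta)\to c_1(v),\qquad c_2(v_\delta)\to c_2(v)+k_0\tau\lambda c_1(v).$$
The same holds for $a_-$ with the indices exchanged.

The constants $k_0,k_1,k_2$ are positive and depend only on the profiles.
\end{lemma}
\begin{proof}
Take $R$ so small that all the Dirichlet problems on $B_R$ are uniformly coercive. Let $v_\delta^0$ solve the unmodified equation with parameter $\lambda_\delta$ and the boundary values of $v_\delta$. By (\ref{de:c}), $c(v_\delta^0)\to c(v)$. The other angular modes of class $e$ have exponents larger than $\nu_e$. Hence the class $e$ part of $\delta^{-\nu_e}v_\delta^0(\delta\,\cdot)$ tends to $c_e(v)t^{\nu_e}\Theta_e$ in $H^1_{loc}$. Functions $w$ in the two classes have zero angular mean, and so satisfy Hardy's inequality $\|w/t\|\le C\|\nabla w\|$.

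(i) The classes remain decoupled. Let $w_\delta$ be the class $e$ part of $\delta^{-\nu_e}(v_\delta-v_\delta^0)(\delta\,\cdot)$. Let $\kappa$ and $\kappa'$ be the old and new rescaled matrices, which differ only in $B_1$. Then $w_\delta\in H_0^1(B_{R/\delta})$ solves a uniformly coercive problem. Its right side is supported in $\overline{B_1}$ and tends to
$$c_e(v)\,\nabla\cdot\big((\kappa'-\kappa)\nabla(t^{\nu_e}\Theta_e)\big).$$
Thus $\nabla w_\delta$ is bounded in $L^2$, and $w_\delta\to c_e(v)w_*$ weakly. Here $w_*$ is the unique finite-energy function of class $e$ for which $\Phi=t^{\nu_e}\Theta_e+w_*$ solves $\nabla\cdot(\kappa'\nabla\Phi)=0$ in the plane.

In the half-plane $x_e>0$, the negative part of $\Phi$ is at most $|w_*|$. By Caccioppoli's inequality, its energy in $B_T$ is at most $C\int_{T<t<2T}w_*^2/t^2\,dx$, which tends to zero as $T\to\infty$. So $\Phi\ge0$ in that half-plane. Since $t^{\nu_e}\Theta_e$ has infinite energy, $\Phi\ne0$, and Harnack's inequality gives $\Phi>0$ there. Evaluating (\ref{de:c}) at $t=\delta$ proves (i), with $k_e=\int\Phi(1,\phi)\tilde\Theta_e\,d\phi>0$, where $\tilde\Theta_e$ belongs to the new profile.

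(ii) The modified medium is invariant under $x\mapsto-x$, so we may replace all functions by their odd parts. Let $S_\delta=\{\delta<t<2\delta\}$. The difference $w=v_\delta-v_\delta^0\in H^1_0(B_R)$ satisfies
$$-\nabla\cdot(\kappa\nabla w)-\lambda_\delta w=\lambda_\delta(\rho-1)v_\delta .$$
The energy estimate and Hardy's inequality give
$$\|\nabla w\|\le C\delta^{\nu_2-\nu_1-1}\|v_\delta\|_{L^2(S_\delta)}\le C\delta^{\nu_2}+C\delta^{\nu_2-\nu_1}\|\nabla w\| .$$
Hence $\|\nabla w\|\le C\delta^{\nu_2}$, and $v_\delta=c_1(v)t^{\nu_1}\Theta_1+o(\delta^{\nu_1})$ in root mean square on $S_\delta$.

Let $y_e(t)=t^{-\nu_e}(1+o(1))/(2\nu_e)$ be the solution of Bessel's equation that vanishes at $R$. Variation of constants gives
$$c_e(v_\delta)-c_e(v_\delta^0)=\lambda_\delta\int_{S_\delta}(\rho-1)\,v_\delta\,y_e\Theta_e\,dx .$$
For $e=1$ this is $O(\delta^{\nu_2-\nu_1})$. For $e=2$ it tends to $k_0\tau\lambda c_1(v)$, where
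$$k_0=\frac1{2\nu_2}\int_1^2t^{\nu_1-\nu_2+1}\,dt\int_0^{2\pi}\Theta_1\Theta_2\sin2\phi\,d\phi .$$
This constant is positive because $\Theta_1\Theta_2$ has the sign of $\sin2\phi$.
\end{proof}

Modification (ii) shears each vector $c(v_i)$ by an amount proportional to $\lambda_i$. Distinct eigenvalues therefore allow these vectors to be steered independently. The Lie bracket argument for this is borrowed from ensemble control \cite{LK}.

\begin{theorem}\label{th:lower}
Let $\Omega=(0,1)\times(0,2^{1/4})$. There are absolute constants $K_0$ and $M_0$ with the following property. For every $r$ there are a medium with $K=K_0$, a point $x_0$ and $H_0>0$ such that, whenever $H\le H_0$ and one subdomain contains $B(x_0,H/4)$, the space $\mathcal Z$ split from $\mathcal V_r$ satisfies
$$\sin^2\theta(\mathcal V_{M_0N},\mathcal Z)\ge1/2,\qquad \gamma(\mathcal Z)\le\lambda_{M_0N}/2 .$$
\end{theorem}
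\begin{proof}
Start from the Laplacian, whose eigenvalues $\lambda_i^0$ on this rectangle are simple. Choose $x_0$ so that none of the first $r$ eigenfunctions has a critical point there. The vectors $c_i^0=c(v_i)$ are then nonzero.

We consider families of media indexed by $\sigma\in[-1,1]^r$ and obtained by finitely many modifications at successively smaller scales. The matrix $\kappa$ is common to a family, and the density depends continuously on $\sigma$ in $L^\infty$. The annuli are disjoint and the scales are small enough that $1/2\le\rho\le3/2$. So one bound $K_0$ holds for all these media. We keep the first $r$ eigenvalues simple and choose normalized eigenfunctions $v_i(\sigma)$ continuously.

Call a continuous map $G:[-1,1]^r\to(\mathbb R^2)^r$ \emph{realizable} if, for every $\eta>0$, there are such a family and a positive diagonal matrix $\Delta$ with
$$|\Delta\,c(v_i(\sigma))-G_i(\sigma)|\le\eta,\qquad |\lambda_i(\sigma)-\lambda_i^0|\le\eta\qquad\mbox{for all $i\le r$ and all $\sigma$}.$$
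The constant map $(c_i^0)_i$ is realizable. Let
$$E_+(\tau)=\begin{pmatrix}1&0\\ \tau&1\end{pmatrix},\qquad E_-(\tau)=\begin{pmatrix}1&\tau\\0&1\end{pmatrix}.$$
We claim that if $G$ is realizable and $\tau(\sigma)$ is continuous, then $(E_\pm(\tau(\sigma)\lambda_i^0)G_i(\sigma))_i$ is realizable.

To see this, consider either modification as $\delta\to0$ and $\sigma_\delta\to\sigma$. The coefficients converge boundedly and almost everywhere. So the eigenvalues converge, and the simple eigenfunctions converge in $H^1$. The proof of Lemma \ref{le:moves} takes place in a disc on which the unmodified medium does not depend on $\sigma$. By compactness its limits are therefore uniform in $\sigma$.

First use (i) to install the profile $a_+$. Up to an arbitrarily small error, this only changes $\Delta$. Then use (ii) with parameter $\tau(\sigma)\Delta_{11}/(k_0\Delta_{22})$. This realizes the map with $E_+$ within $C\eta$, where $C$ is independent of $\eta$. The case of $E_-$ is symmetric, and the claim follows.

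The two one-parameter subgroups $\tau\mapsto(E_\pm(\tau\lambda_i^0))_i$ of $SL_2(\mathbb R)^r$ have generators $(\lambda_i^0e_\pm)_i$, where $e_\pm=E_\pm'(0)$. Repeated brackets produce $((\lambda_i^0)^{2j+1}e_\pm)_i$ for all $j\ge0$. The $\lambda_i^0$ are positive and distinct. By the Vandermonde determinant, the generated Lie algebra contains $e_+$ and $e_-$ in each factor separately, so it is the whole algebra. Hence every element of the connected group $SL_2(\mathbb R)^r$ is a finite product of elements of the two subgroups \cite{JS}.

Countably many product maps thus cover the group. By Sard's theorem, one of them has a regular point. After multiplying by a fixed product, we may assume that its value $(g_i)_i$ at that point satisfies $g_ic_i^0=(1,0)^T$ for all $i$. For small $\eta_0>0$, a local section of this map represents $(E_+(\eta_0\sigma_i)g_i)_i$ with parameters that are continuous in $\sigma$. Therefore the map $G_i(\sigma)=(1,\eta_0\sigma_i)^T$ is realizable.

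Realize it with $\eta=\eta_0/2$. The continuous function $c_2(v_i(\sigma))$ has opposite signs on the faces $\sigma_i=\pm1$. The Poincar\'e--Miranda theorem gives a parameter $\sigma$ for which $c_2(v_i)=0$ for all $i\le r$. Fix this medium.

Let $f=f_0(4t/H)\Theta_2(\phi)$, with a fixed nonzero $f_0\in C_c^\infty(0,1)$. For small $H$, (\ref{de:c}) shows that $f\perp\mathcal V_r$. As $f$ is supported in one subdomain, $f\perp\mathcal Z$. Moreover,
$$\|A^{1/2}f\|^2\le CH^{-2}\|f\|^2\le\tfrac12\lambda_{M_0N}\|f\|^2$$
for absolute constants $C$ and $M_0$. Since $\|f\|^2\le\|A^{1/2}f\|\,\|A^{-1/2}f\|$, the bound on $\gamma(\mathcal Z)$ follows. The projection $u$ of $f$ onto $\mathcal V_{M_0N}$ has $\|u\|^2\ge\|f\|^2/2$. Hence $\|Q_{\mathcal Z}u\|\ge(u,f)/\|f\|\ge\|u\|/\sqrt2$.
\end{proof}

\subsection{Three and more dimensions}
Here the failure is much stronger, and it follows directly from an example of Filonov \cite{Filonov}. In every dimension $d\ge3$ there are a continuous SPD matrix function $\kappa_*$, a number $\lambda_*>0$ and a nonzero $\psi\in C_c^\infty(\mathbb R^d)$ such that $-\nabla\cdot(\kappa_*\nabla\psi)=\lambda_*\psi$.

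\begin{theorem}\label{th:3d}
Let $d\ge3$, and divide $(0,1)^d$ into $N$ equal cubes. There are $K$, $M$ and $c>0$, depending only on $d$, with the following property. For each such $N$ there is a medium with $\rho=1$ for which the space $\mathcal Z$ split from $\mathcal V_r$ satisfies
$$\sin\theta(\mathcal V_{MN},\mathcal Z)=1\qquad\mbox{for all }1\le r\le cN .$$
\end{theorem}
\begin{proof}
Rescale $\psi$ so that its support fits inside one cube. Use the rescaled $\kappa_*$ in that cube and the identity elsewhere. The contrast does not depend on $N$, and $\psi$ becomes an eigenfunction with eigenvalue $\lambda\asymp N^{2/d}$. Since $\lambda_j\asymp j^{2/d}$, we have $\lambda_r<\lambda<\lambda_{MN}$ for small $c$ and large $M$. Thus $\psi\in\mathcal V_{MN}$ and $\psi\perp\mathcal V_r$. As $\psi$ is supported in one subdomain, $\psi\perp\mathcal Z$.
\end{proof}

\section{Conclusion}
For planar diffusion problems of bounded contrast, the lowest eigenfunctions are locally coherent in every medium. To capture any fixed multiple of $N$ low modes, it suffices to split $O((\log\log N)^3)$ of them over $N$ subdomains. The same holds for vectors produced by $O(\log\log N)$ steps of inverse iteration. In the worst case the number of eigenfunctions must grow with $N$ in the plane, and must be proportional to $N$ in higher dimensions.

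We have not determined the exact rate of growth in the plane. It also remains open to prove a discrete version that is uniform in the mesh size, and to treat the eigenvectors of Schwarz-preconditioned or unsymmetric operators.

\begin{thebibliography}{99}
\bibitem{Alessandrini} G. Alessandrini, {\em Strong unique continuation for general elliptic equations in 2D}, J. Math. Anal. Appl., 386 (2012), pp. 669--676.
\bibitem{AIM} K. Astala, T. Iwaniec, and G. Martin, {\em Elliptic Partial Differential Equations and Quasiconformal Mappings in the Plane}, Princeton University Press, 2009.
\bibitem{BL} I. Babu\v{s}ka and R. Lipton, {\em Optimal local approximation spaces for generalized finite element methods with application to multiscale problems}, Multiscale Model. Simul., 9 (2011), pp. 373--406.
\bibitem{CGT} J. Cheeger, M. Gromov, and M. Taylor, {\em Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds}, J. Differential Geom., 17 (1982), pp. 15--53.
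\bibitem{Filonov} N. Filonov, {\em Second-order elliptic equation of divergence form having a compactly supported solution}, J. Math. Sci., 106 (2001), pp. 3078--3086.
\bibitem{GT} D. Gilbarg and N. S. Trudinger, {\em Elliptic Partial Differential Equations of Second Order}, 2nd ed., Springer, 1983.
\bibitem{Gruber} R. Gruber, T. Harris, and M. Krsti\'c Marinkovi\'c, {\em Multigrid low-mode averaging}, arXiv:2412.06347, 2024.
\bibitem{HMP} M. Hauck, C. Ma, and D. Peterseim, {\em Local approximation of $A$-harmonic functions and the super-localization conjecture}, arXiv:2610.25230, 2026.
\bibitem{Have} P. Hav\'e, R. Masson, F. Nataf, M. Szydlarski, H. Xiang, and T. Zhao, {\em Algebraic domain decomposition methods for highly heterogeneous problems}, SIAM J. Sci. Comput., 35 (2013), pp. C284--C302.
\bibitem{JMS} P. W. Jones, M. Maggioni, and R. Schul, {\em Manifold parametrizations by eigenfunctions of the Laplacian and heat kernels}, Proc. Natl. Acad. Sci. USA, 105 (2008), pp. 1803--1808.
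\bibitem{JS} V. Jurdjevic and H. J. Sussmann, {\em Control systems on Lie groups}, J. Differential Equations, 12 (1972), pp. 313--329.
\bibitem{LK} J.-S. Li and N. Khaneja, {\em Ensemble control of Bloch equations}, IEEE Trans. Automat. Control, 54 (2009), pp. 528--536.
\bibitem{Luscher} M. L\"uscher, {\em Local coherence and deflation of the low quark modes in lattice QCD}, J. High Energy Phys., 07 (2007), 081.
\bibitem{Ma} C. Ma, {\em A unified framework for multiscale spectral generalized FEMs and low-rank approximations to multiscale PDEs}, arXiv:2311.08761, 2023.
\bibitem{MT} F. Murat and L. Tartar, {\em H-convergence}, in Topics in the Mathematical Modelling of Composite Materials, Birkh\"auser, 1997, pp. 21--43.
\bibitem{OZ} H. Owhadi and L. Zhang, {\em Metric-based upscaling}, Comm. Pure Appl. Math., 60 (2007), pp. 675--723.
\bibitem{Sikora} A. Sikora, {\em Riesz transform, Gaussian bounds and the method of wave equation}, Math. Z., 247 (2004), pp. 643--662.
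\bibitem{TNVE} J. M. Tang, R. Nabben, C. Vuik, and Y. A. Erlangga, {\em Comparison of two-level preconditioners derived from deflation, domain decomposition and multigrid methods}, J. Sci. Comput., 39 (2009), pp. 340--370.
\bibitem{Zhao} T. Zhao, {\em A study on perturbation analysis of spectral preconditioners}, arXiv:1110.2105, 2011.
\end{thebibliography}

\end{document}
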